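# THE MAXIMAL ORDER OF ROUNDING-STABLE ITERATIONS WITH DERIVATIVES AND MEMORY IN $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic iterations for smooth systems of $n\ge2$ equations. At each step they evaluate the operator and its first $m-1$ derivatives, $m\ge2$, at one point, and they may remember all earlier data. We determine the supremum of the R-orders of those iterations whose order survives a rounding of each iterate by a small fraction of its error. It is the root $\lambda>m$ of $\sum c_j\lambda^{-j}=1$, where the integers $c_j$ are read off from successive collisions of points of multiplicity $m$. For Newton's data in the plane, $\lambda=2.3797\ldots$ Without the rounding requirement we determine the supremum to within $2m^{2-(n+1)(n+2)/2}$. With these data, memory improves on the order of Newton's and Halley's methods in every finite dimension, and in no infinite-dimensional Banach space.

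**MSC 2020.** 65H10, 65J15, 65Y20, 41A05, 14C20.

**Keywords.** Iteration with memory, R-order of convergence, maximal order, Newton method, Halley method, Hermite interpolation, fat points, majorizing sequence.

## 1. INTRODUCTION

The problem is to approximate a solution $x^*$ of

$$F(x)=0,\tag{1}$$

where $F\colon\Omega\to\mathbb R^n$ is of class $C^\infty$ on an open set $\Omega\subseteq\mathbb R^n$ and $F'(x^*)$ is invertible.

The iteration of Potra [10], studied under weaker hypotheses by Argyros [1], is a discretized version of the Halley and Euler–Chebyshev methods. Its order $1.839\ldots$ is the root of $t^{-1}+t^{-2}+t^{-3}=1$, and it is obtained by reusing two earlier points. We ask what such memory is worth when the derivatives are not discretized.

For one equation the answer is classical. If each step evaluates $F,F',\dots,F^{(m-1)}$, memory raises the order from $m$ to any number below $m+1$ (Traub [11]), and it cannot go beyond $m+1$ (Brent, Winograd and Wolfe [2]).

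For systems, Woźniakowski [13] showed that memory gives nothing to a stationary iteration whose order must hold for all positions of the earlier points. Conditions on the positions were studied in [14] and, for the secant method, in [9]. The recent bounds in [3] and [4] concern multipoint iterations and are obtained from scalar equations or diagonal systems. To our knowledge, the analogue of [2] for systems, with the method free to choose its points, has not been found.

Fix $n,m\ge2$. A *method* is a deterministic rule that receives a starting point $x_0$ and computes $x_{k+1}$ from

$$x_i,\ F(x_i),\ F'(x_i),\dots,F^{(m-1)}(x_i),\qquad 0\le i\le k.\tag{2}$$

No continuity or stationarity is assumed. The method has *order* $p$ if, for every problem (1) and every $x_0$ close enough to $x^*$, the iterates are defined and

$$|x_k-x^*|\le C\exp(-cp^k)\tag{3}$$

with positive constants that may depend on the run.

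The method has *stable order* $p$ if for every problem there is $\theta>0$ such that this remains true when each $x_k$ is replaced in (2) by an arbitrary $\tilde x_k\in\Omega$ with

$$|\tilde x_k-x_k|\le\theta|x_k-x^*|.\tag{4}$$

Thus an iterate may be rounded to its correct digits and a fixed number of guard digits. Newton's and Halley's methods have stable orders 2 and 3.

Let $p_{n,m}$ and $p^{\rm st}_{n,m}$ be the suprema of the orders and of the stable orders. Put $N_d=\binom{n+d}{n}$, and define $\tau,\lambda,\mu>m$ by

$$m\tau^{-1}+m\tau^{-n-1}=1,\qquad \sum_{j\ge1}c_j\lambda^{-j}=1,\qquad m\sum_{d\ge0}\mu^{-N_d}=1,\tag{5}$$

with the integers $c_j=c_j(n,m)$ of Section 2. We prove

$$p^{\rm st}_{n,m}=\lambda,\qquad\qquad \tau<\lambda\le p_{n,m}\le\mu<\tau+2m^{2-N_2}.\tag{6}$$

In particular, both suprema equal $m+(1+o(1))m^{1-n}$ as $n\to\infty$. We do not know whether $p_{n,m}=\lambda$.

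## 2. INTERPOLATION ANALYSIS

A function *vanishes to order $m$* at a point if all its derivatives of order less than $m$ vanish there. A *form* is a homogeneous polynomial.

Let $u_1,u_2,\dots$ be points whose coordinates are independent indeterminates. We use polynomials in $z=(z^1,\dots,z^n)$ whose coefficients are rational functions of these coordinates. Let $\mathfrak m_u^m$ be the ideal of polynomials vanishing to order $m$ at $u$.

For an ideal $I$, let $\operatorname{top}I$ be the span of the highest-degree forms of its elements. This is a homogeneous ideal. For every $d$, the polynomials of degree at most $d$ in $I$ and in $\operatorname{top}I$ form spaces of the same dimension.

Let $I_0$ be the whole ring and $I_0^+$ the ideal of the origin. Define

$$I_j=\operatorname{top}\big(I_{j-1}\cap\mathfrak m_{u_j}^m\big),\qquad I_j^+=\operatorname{top}\big(I_{j-1}^+\cap\mathfrak m_{u_j}^m\big).\tag{7}$$

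Geometrically, $m$-fold points fall into the origin one after another. Both sequences of ideals decrease, and their $j$-th terms depend only on $u_1,\dots,u_j$.

By the Chinese remainder theorem, the codimensions of $I_j$ and $I_j^+$ are $jN_{m-1}$ and $jN_{m-1}+1$. Hence $I_j^+\subset I_j$ differ in exactly one degree $D_j$, and $D_0=0$. Equivalently,

$$D_j=\min\{\deg Q:\ Q\in I_{j-1}\setminus I_{j-1}^+,\ Q\in\mathfrak m_{u_j}^m\}.\tag{8}$$

Put $c_j=D_j-D_{j-1}$. Each $c_j$ is given by a finite rank computation.

**THEOREM 1.**

(a) *We have $0\le c_j\le m$, and infinitely many $c_j$ are positive.*

(b) *We have $c_1=c_{n+1}=m$. Moreover, $c_j=0$ for $2\le j\le n$ and for*

$$n+2\le j<n+1+\binom{n+2m-1}{n-1}\Big/\binom{n+m-2}{n-1}.$$

*In particular, $c_{n+2}=0$ and $\lambda>\tau$.*

(c) *For $n=2$ the $c_j$ are generated as follows. Start with $D=0$ and $s_d=d+1$, $d\ge0$. At step $j$ put*

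$$c_j=\max\{0,\,m+1-s_D\},\qquad \alpha_b=\min\{d:s_d>b\}.$$

*Then add $c_j$ to $D$, and subtract from each $s_d$ the number of $b\in\{0,\dots,m-1\}$ with $\alpha_b\le d<\alpha_b+m-b$.*

*Proof.* (a) Every $Q$ in (8) has a nonzero part of degree $D_{j-1}$, so $c_j\ge0$. Take a form $P\in I_{j-1}\setminus I_{j-1}^+$ and a linear form $\xi$ with $\xi(u_j)=1$. Then $P(1-\xi)^m$ is admissible in (8), so $c_j\le m$.

A nonzero form depending only on $u_1,\dots,u_{j-1}$ does not vanish at $u_j$. Thus the lowest nonzero homogeneous piece of the ideal loses dimension at every step, and $D_j\to\infty$.

(b) The polynomials of degree $m$ in $\mathfrak m_{u_1}^m$ are the $P(z-u_1)$ with $P$ a form. So $I_1$ is spanned by all forms of degree at least $m$, the forms of degree $m$ in $I_1^+$ are those vanishing at $u_1$, and $D_1=m$.

Let $\xi\ne0$ be a linear form vanishing at $u_2,\dots,u_n$. The forms of degree $m$ in $I_n$ are those vanishing to order $m$ at these points, that is, the multiples of $\xi^m$. Since $\xi(u_1)\ne0$, we get $D_n=m$, and $I_n^+$ has no nonzero form of degree at most $m$.

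On the line $su_{n+1}$, an element of $I_n\setminus I_n^+$ has a zero of exact order $m$ at $s=0$. If it also has an $m$-fold zero at $s=1$, its degree is at least $2m$. Hence $c_{n+1}=m$.

Likewise, an element of $I_n^+\cap\mathfrak m^m_{u_{n+1}}$ of degree $2m$ vanishes on that whole line. So the forms of degree $2m$ in $I_{n+1}^+$ vanish at $u_{n+1}$.

On the other hand, $I_{n+1}$ contains all forms of degree $2m$. Indeed, for $j\le n+1$ there is a form $f\in I_{j-1}$ of degree $m$ with $f(u_j)\ne0$. The products $fB$ with $\deg B<m$ have degree below $2m$ and match arbitrary derivatives of order less than $m$ at $u_j$.

By Euler's identity, vanishing to order $m$ at a point imposes at most $\binom{n+m-2}{n-1}$ conditions on a form of degree $2m$. For $j$ in the stated range there is therefore a nonzero form of degree $2m$ that vanishes to order $m$ at $u_{n+2},\dots,u_j$ and depends only on these points. It lies in $I_j$ and does not vanish at $u_{n+1}$. Hence $D_j=2m$.

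(c) Let $s_d$ be the dimension of the piece of degree $d$ in $I_{j-1}$. Once positive, $s_d$ increases strictly. Therefore $\alpha_{b+1}\le\alpha_b+1$.

Choose linear coordinates $(x,y)$ with $u_j=(1,0)$, and put $v=y/x$. The Wronskian of independent polynomials is nonzero and $u_j$ is generic. So the piece of degree $i$ has a basis $x^iv^b(1+O(v))$, $0\le b<s_i$. We claim that $\mathfrak m_{u_j}^m$ imposes exactly

$$\sum_{b<m}\min\{m-b,\ (d+1-\alpha_b)_+\}\tag{9}$$

conditions on the elements of $I_{j-1}$ of degree at most $d$.

Filtering by powers of $v$ shows that the rank is at least (9). If the minimum equals $m-b$ for one $b$, the same holds for all larger $b$. Let $b_0$ be the first such index, or $m$ if there is none. The basis elements with $b\ge b_0$ contribute at most $\sum_{b_0\le b<m}(m-b)$ to the rank, and the others contribute at most their number. This proves the claim. Taking differences in $d$ gives the rule for $s_d$.

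Formula (9) also applies to $I_{j-1}^+$. There the only change is that $\alpha_b$, for $b=s_D-1$, equals $D+1$ instead of $D=D_{j-1}$. By (8), $D_j$ is the least $d\ge D$ at which the two ranks agree. This is $D+(m-b)_+$. □

The next result identifies the $c_j$ as the exponents of the Hermite interpolation error at rapidly converging nodes. For $g=\sum g_\beta z^\beta$ write $\|g\|_\rho=\sum|g_\beta|\rho^{|\beta|}$.

**THEOREM 2.** *Let $J\ge1$ and let $r$ be sufficiently large. There are a nonzero polynomial $\Phi(u_1,\dots,u_J)$ and a number $N$ with the following property. Let $u_j\in\mathbb R^n$ satisfy $\frac12\le|u_j|\le2$ and $\Phi(u)\ne0$, and put $\Gamma=(2+1/|\Phi(u)|)^N$. Assume*

$$0<e_j\le e_{j+1}^m\quad(j<J),\qquad 0<e_J\le1/\Gamma.\tag{10}$$

*Let $K$ be the space of polynomials of degree at most $r$ that vanish to order $m$ at $e_1u_1,\dots,e_Ju_J$. Then*

$$\Gamma^{-1}\prod_{j\le J}e_j^{c_j}\le\max_{g\in K,\ \|g\|_1\le1}|g(0)|\le\Gamma\prod_{j\le J}e_j^{c_j}.\tag{11}$$

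*Proof.* We first make the following choices with the $u_j$ indeterminate.

- For $0\le j\le J$, choose a homogeneous basis of $I_j^+$ in degrees at most $r$. Complete it to a basis for $I_j$ by a form $P_j^*$ of degree $D_j$, with $P_0^*=1$.
- For $j\ge1$ and each basis form $P$ of $I_j$, choose $Q\in I_{j-1}\cap\mathfrak m_{u_j}^m$ with highest form $P$. Take $Q\in I_{j-1}^+$ if $P\in I_j^+$. Expand $Q=\sum a_SS$ in the basis of $I_{j-1}$. For $P=P_j^*$, the coefficient $a_j^*$ of $P_{j-1}^*$ is nonzero.
- Let $f_j$ be a basis form of $I_{j-1}^+$ of least degree.

We have $\deg P\ge\deg f_j$. Otherwise $Q$ would be a multiple of $P_{j-1}^*$, which does not vanish at $u_j$.

Let $\Phi$ be the product of all denominators that occur and of the numerators of the following quantities: the $a_j^*$, the $f_j(u_j)$, and one nonzero maximal minor of each basis in each degree. Now substitute real $u_j$. The sign $\lesssim$ will hide a fixed power of $2+1/|\Phi(u)|$, and $N$ is chosen last.

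By induction on $j$ we attach to each basis form $P$ of $I_j$, of degree $d$, a polynomial $\hat P$. It vanishes to order $m$ at the first $j$ nodes, vanishes at $0$ if $P\in I_j^+$, and satisfies

$$\|\hat P-P\|_\rho\lesssim\rho^d\big(e_j/\rho+\rho^{m-1}\big),\qquad e_j\le\rho\le1.\tag{12}$$

For $j=0$ take $\hat P=P$ and $e_0=0$. For the induction step write $e=e_j$ and $\alpha=\deg f_j$, and put

$$\hat Q=\sum a_Se^{d-\deg S}\hat S.$$

By (10) and (12), as polynomials in $w$,

$$\|\hat Q(ew)-e^dQ(w)\|_1\lesssim e^{d+m-1},\qquad\|\hat f_j(ew)-e^\alpha f_j(w)\|_1\lesssim e^{\alpha+m-1}.$$

Since $m\ge2$ and $e\le1/\Gamma$, we get $|\hat f_j(eu_j)|\gtrsim e^\alpha$. Let $B(w)$ be the Taylor polynomial of degree $m-1$ of $\hat Q(ew)/\hat f_j(ew)$ at $u_j$. As $Q$ vanishes to order $m$ there, $\|B\|_1\lesssim e^{d+m-1-\alpha}$. Define

$$\hat P(z)=\hat Q(z)-\hat f_j(z)B(z/e).$$

This polynomial has the required zeros. For $e\le\rho\le1$, the inequality $d\ge\alpha$ gives

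$$\|\hat f_j\,B(\cdot/e)\|_\rho\lesssim\rho^{\alpha+m-1}e^{d-\alpha}\le\rho^{d+m-1}.$$

Also $\|\hat Q-P\|_\rho\lesssim e\rho^{d-1}+\rho^{d+m-1}$. This proves (12).

The construction gives $\deg\hat P\le\max\{d,r_j\}$, where $r_0=0$ and $r_j=\max\{r_{j-1},\deg f_j\}+m-1$. So all degrees are at most $r$ when $r$ is large. Since $\hat f_j(0)=0$,

$$\hat P_J^*(0)=\prod_{j\le J}a_j^*e_j^{c_j}.\tag{13}$$

Together with (12) for $\rho=1$, this proves the left inequality in (11).

Now use (12) with $j=J$ and $\rho=1$ or $\rho=e_J^{1/2}$. All coefficients of $\hat P$ are $\lesssim1$, and those of $\hat P-P$ in degrees at most $d$ are $\lesssim e_J^{1/2}$. The coefficient matrix of the $\hat P$ is thus a small perturbation of a block triangular matrix whose diagonal blocks have left inverses of norm $\lesssim1$. Consequently

$$\max|b_P|\lesssim\Big\|\sum b_P\hat P\Big\|_1$$

for all real $b_P$.

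The nodes are distinct, so $K$ has codimension $JN_{m-1}$ for $r\ge Jm$. By counting dimensions, the $\hat P$ form a basis of $K$. Only $\hat P_J^*$ is nonzero at the origin, and (13) gives the right inequality. □

**REMARK 1.** Colliding multiple points is an established device in interpolation theory; see Hirschowitz [8] and Galuppi [7]. The rule for $s_d$ in Theorem 1(c) is close to the reduction of Dumnicki and Jarnicki [6], and ideals of highest forms underlie the interpolation scheme of de Boor and Ron [5]. Here the collisions have to be controlled at finite scales. The separation (10) that suffices for this is the one an iteration of order above $m$ provides.

## 3. LOCAL ANALYSIS

Let $m<p<\lambda$. Choose $J$ and $\varepsilon>0$ with

$$\sum_{j\le J}c_jp^{-j}=1+\varepsilon.\tag{14}$$

Fix a large $r$, depending only on $n,m,p,J$. Choose a $J$-periodic sequence $v_k\in\mathbb R^n$ with $1<|v_k|<\frac32$ and $\Phi(v_k,\dots,v_{k-J+1})\ne0$ for all $k$. Almost every choice will do.

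If $F(\tilde x_0)=0$, the method stays at $\tilde x_0$. Otherwise put $h_k=|F(\tilde x_0)|^{p^{k-J-1}}$ and $y_0=\dots=y_{J-1}=\tilde x_0$, and iterate

$$x_k=y_{k-1}+h_kF'(\tilde x_0)^{-1}v_k\quad(k\ge1),\qquad y_k=H_k(0)\quad(k\ge J).\tag{15}$$

Here $H_k$ is the polynomial map of degree at most $r$, with least Euclidean coefficient norm, whose derivatives of order less than $m$ agree with those of $F^{-1}$ at the points

$$z_i=F(\tilde x_i),\qquad k-J<i\le k.$$

These derivatives are computed from the data (2). Thus (15) is inverse Hermite interpolation, as in [11], with a small displacement that keeps the nodes in general position.

**THEOREM 3.** *Let $F$ be of class $C^\infty$ with a simple zero $x^*$. If $\theta$ and $|x_0-x^*|$ are small enough, then (15) is well defined for all roundings (4), and*

$$C^{-1}h_k\le|x_k-x^*|\le Ch_k,\qquad k\ge1.$$

*In particular, the method has stable order $p$, and $p^{\rm st}_{n,m}\ge\lambda$.*

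*Proof.* Fix a small $\kappa>0$. We show by induction that

$$|y_{k-1}-x^*|\le\kappa h_k.\tag{16}$$

For $k\le J$ the left side is $O(h_{J+1})=O(h_J^p)$, so (16) holds.

If (16) holds for $k$, then $z_k=h_ku_k$ with

$$u_k=v_k+O(\kappa+\theta+h_1).$$

Hence $\frac12\le|u_k|\le2$, and $|\Phi(u_k,\dots,u_{k-J+1})|$ is bounded below uniformly in $k\ge J$. Since $h_{i+1}=h_i^p\le h_i^m$, Theorem 2 applies to the last $J$ nodes with bounded $\Gamma$. By (14), the product in (11) equals $h_{k+1}^{1+\varepsilon}$.

Let $T$ be the Taylor polynomial of degree $r$ of $F^{-1}$ at $0$, so that $T(0)=x^*$. At the nodes, the derivatives of $F^{-1}-T$ of order less than $m$ are $O(h_{k+1-J}^{\,r+2-m})$. They are interpolated by a polynomial

$$S=\sum_iB_i\prod_{l\ne i}\xi_{il}^m,$$

where $\deg B_i<m$ and $\xi_{il}$ is the affine function of least gradient with $\xi_{il}(z_i)=1$ and $\xi_{il}(z_l)=0$.

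The nodes are at least $h_k$ apart. Therefore $\|S\|_1\le Ch_k^{-N'}h_{k+1-J}^{\,r+2-m}$, with $N'$ depending only on $J$ and $m$. For $r$ large this is $O(h_{k+1}^{1+\varepsilon})$.

Now $T+S$ interpolates the data and has bounded norm. So $H_k$ exists and has bounded norm. The components of $H_k-T-S$ lie in the space $K$ of Theorem 2, whence

$$|y_k-x^*|\le Ch_{k+1}^{1+\varepsilon}\le\kappa h_{k+1}.$$

This proves (16) for $k+1$. The stated bounds follow from (15) and (16). □

## 4. OPTIMALITY ANALYSIS

Fix a method. Following the idea of [2], also used in [4], we build an analytic problem by successive corrections that preserve all earlier answers.

**Merging the runs.** The neighbourhood in (3) and the tolerance in (4) may depend on $F$. We therefore treat many runs at once.

Let $U=\{|x|<\frac12\}$. For every rational point of $U$ and every positive integer $i$, take a run that starts at this point, not before the $i$-th evaluation overall. Stage $\nu=1,2,\dots$ continues one run for $\nu(1+k)$ steps, where $k$ is the number of all earlier evaluations. Every run receives infinitely many stages. If a run becomes undefined or leaves $U$, its remaining steps propose the point $0$.

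From now on $x_1,x_2,\dots\in U$ denotes this merged sequence of proposals.

**The construction.** Let $\mathcal H$ be the Hilbert space of real power series with

$$\|g\|^2=\sum_\beta4^{|\beta|}(1+|\beta|)^{2n}g_\beta^2<\infty.$$

On the unit ball each derivative of $g$ is $O(\|g\|)$. Since $\sum(1+|\beta|)^{-2n}<\infty$, Young's inequality gives $\|fg\|\le C\|f\|\|g\|$.

Given nodes $z_1,\dots,z_k\ne0$, let $K_k\subset\mathcal H$ consist of the functions vanishing to order $m$ at all of them. Put

$$\sigma_k(z)=\max\{|g(z)|:g\in K_k,\ \|g\|\le1\},\qquad\delta_k=\sigma_k(0),\qquad L_k=-\log\delta_k.$$

Let $\theta_k=10^{-k}\theta_0$ with $\theta_0$ small, and let $G_0(z)=z$. The corrections below have total norm $O(\theta_0)$. So all maps that occur are bi-Lipschitz with constant 2 on the unit ball, and they cover $U$ by points with $|z|<\frac34$.

When $x_k$ is proposed, let $g\in K_{k-1}$ attain $\delta_{k-1}$. Add $\pm\theta_kg$ to the first component of $G_{k-1}$, with the sign chosen so that the resulting map $\bar G$ satisfies

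$$|x_k-\bar G(0)|\ge\theta_k\delta_{k-1}.$$

Put $w_k=\bar G^{-1}(x_k)$, so that $|w_k|\ge\theta_k\delta_{k-1}/2$. We continue in one of two ways.

- **(S) With rounding.** Put $G_k=\bar G$. Choose $z_k$ in a ball of radius $\theta_k|w_k|/4$ that $\bar G$ maps into $U\cap\{|x-x_k|\le\theta_k|w_k|\}$. Put $\tilde x_k=G_k(z_k)$.
- **(U) Without rounding.** Choose $z_k$ within distance $R_k=\theta_k^2\sigma_{k-1}(w_k)$ of $w_k$. Let $g\in K_{k-1}$ attain $\sigma_{k-1}(w_k)$, and put
$$G_k=\bar G+\big(x_k-\bar G(z_k)\big)g/g(z_k),\qquad\tilde x_k=x_k.$$
This correction has norm at most $4\theta_k^2$. It is omitted if $R_k=0$.

In both cases $|z_k-w_k|\le|w_k|/2$, so $z_k\ne0$. For (U) this follows from $\sigma_{k-1}(w_k)\le\delta_{k-1}+C|w_k|$. We answer with the value and derivatives of $G_k^{-1}$ at $\tilde x_k$.

**LEMMA 1.** *Let $q>1$, and suppose the $z_k$ can be chosen so that $L_k=O(q^k)$. In case (S) the method has no stable order $p>q$. In case (U) it has no order $p>q$.*

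*Proof.* The $G_k$ converge to an analytic map $G$. The operator $F=G^{-1}$ on $U$ has the simple zero $x^*=G(0)$ and agrees with all answers.

The corrections made after $\bar G$ at step $k$ have components in $K_{k-1}$ and total norm less than $\theta_k/3$. Hence

$$|x_k-x^*|\ge\tfrac23|x_k-\bar G(0)|\ge\tfrac13|w_k|\ge\exp(-Cq^k).\tag{17}$$

In particular, $|\tilde x_k-x_k|\le3\theta_k|x_k-x^*|$.

If the method had (stable) order $p>q$, then (3) would hold for a run that starts close enough to $x^*$ and late enough. At the end of its stage $\nu$, this run has made at least the fraction $\nu/(\nu+1)$ of all evaluations. For large $\nu$ this contradicts (17). □

We choose the $z_k$ by means of an elementary fact:

(∗) *Given boundedly many polynomials of bounded degree and a ball $B$, there is $z\in B$ with $|f(z)|\ge c\sup_B|f|$ for each of them.*

To see this, rescale $B$ to the unit ball and normalize each nonzero polynomial to have supremum 1. By compactness, the supremum of their product is bounded below.

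We also use the following consequence of norm equivalence. If $B\subset\{|z|\le2\}$ has radius $R\le1$, then $\sup_B|f|\ge cR^{\deg f}\|f\|_1$.

Finally, let $d(i)$ be the least $d$ with $i\le N_d$. This is the degree of the $i$-th monomial when monomials are listed by degree.

**THEOREM 4.** *No method has stable order greater than $\lambda$, even on analytic problems.*

*Proof.* Let $q>\lambda$ and $M=N_2-1$. Choose $J\ge M$ with

$$\sum_{i\le J}c_iq^{-i}+q^{-J}<1.\tag{18}$$

We use construction (S). Put $E_k=-\log|w_k|$ and $u_k=z_k/|w_k|$. Then

$$0<E_k\le L_{k-1}+O(k),\tag{19}$$

and $u_k$ may be chosen freely in a ball of radius $\theta_k/4$.

*Step 1: a bound for separated nodes.* Let $\Psi$ be the product of the polynomials $\Phi$ of Theorem 2 for $1,\dots,J$ nodes. We can ensure that

$$|\Psi(u_k,\dots,u_{k-J+1})|\ge e^{-O(k)}.$$

Indeed, consider each of the $J$ windows containing the current index. Substitute the earlier points and expand in the later ones. Apply (∗) to the coefficient of largest norm, which is a polynomial in the current point. Each substitution then loses at most a factor $e^{O(k)}$ in norm.

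Call $k$ *slow* if $E_k<mE_{k-1}+mk^2$. Suppose $k$ is large, $j\le J$, and none of $k,\dots,k-j+2$ is slow. After multiplication by $e^{-k^2}$, the last $j$ nodes satisfy (10). Take the polynomial given by Theorem 2, undo the scaling, and multiply by an element attaining $\delta_{k-j}$. This gives

$$L_k\le\sum_{i\le j}c_iE_{k+1-i}+L_{k-j}+O(k^2).\tag{20}$$

*Step 2: a bound without separation.* For $i\le M$, consider the determinants formed by the values of $i$ monomials of degree at most 2 at $z_k,\dots,z_{k-i+1}$. Include these, as polynomials in $u_k$, in the application of (∗).

Expand along the newest row and use induction on $i$. Each determinant is then, in absolute value, at least $e^{-O(k)}$ times the largest product $\prod_l|w_l|^{d_l}$, taken over all assignments of the degrees $d_l$ of its monomials to its points.

Let $\varepsilon_1\le\dots\le\varepsilon_M$ be the last $M$ numbers $|w_l|$ in increasing order. Let $Q(z)$ be the determinant of all $N_2$ monomials of degree at most 2 at $z,z_k,\dots,z_{k-M+1}$. Then

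$$|Q(0)|\ge e^{-O(k)}\prod_i\varepsilon_i^{d(i+1)},\qquad\|Q\|_1\le C\prod_i\varepsilon_i^{d(i)}.$$

The quotient of the two products is $\varepsilon_1\varepsilon_{n+1}$. Multiplying $Q^m$ by an element attaining $\delta_{k-M}$, we obtain

$$L_k\le-m\log\varepsilon_1-m\log\varepsilon_{n+1}+L_{k-M}+O(k).\tag{21}$$

*Step 3: a majorizing sequence.* Put $b_k=1$ if $k$ is slow and $b_k=0$ otherwise. Choose first $k_0$ and then $A$ large. Let $\ell_k=Am^k$ for $k\le k_0$. For $k>k_0$ let

$$a_k=\ell_{k-1}-mb_k\ell_{k-n-2},\qquad\ell_k=ma_k+\sum_{i=2}^Jc_i\ell_{k-i}+\ell_{k-J}+g_k+k^3.\tag{22}$$

Here $g_k=\ell_{k-\max\{j,M\}}$, where $j\in\{1,\dots,J\}$ is least with $k+1-j$ slow. If there is no such $j$, then $g_k=0$.

By induction,

$$m\le\ell_k/\ell_{k-1}\le3m/2.\tag{23}$$

The lower bound follows from $c_{n+1}=m$ and $\ell_{k-n-1}\ge m\ell_{k-n-2}$. For the upper bound, Theorem 1 and $J\ge M\ge5$ give

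$$\frac{\ell_k}{\ell_{k-1}}-m\le m^{1-n}+2m^{-1-n}+2m^{1-M}+\frac{k^3}{\ell_{k-1}}\le1.$$

In particular, $\ell_{k-2}\le a_k\le\ell_{k-1}$.

We claim that $L_k\le\ell_k-k^2$ and $E_k\le\ell_{k-1}$ for all $k$, and that $E_k\le a_k$ for $k>k_0$. The choice of $A$ covers $k\le k_0$ and the bound on $E_{k_0+1}$.

Let $k>k_0+1$. If $k$ is not slow, $E_k\le a_k$ follows from (19). If $k$ is slow, (22) for $k-1$ gives

$$E_k<ma_{k-1}+mk^2\le\ell_{k-1}-m\ell_{k-n-2}=a_k.$$

To bound $L_k$ for $k>k_0$, let $j$ be as in the definition of $g_k$. If $j$ does not exist, use (20) with $J$ nodes. If $j\ge M$, use (20) with $j$ nodes. If $j<M$, use (21), noting that $-\log\varepsilon_1\le a_k$ and $-\log\varepsilon_{n+1}\le\ell_{k-n-1}$. In each case $L_k\le\ell_k-k^3+O(k^2)$, which proves the claim.

*Step 4: slow steps do not pay.* A slow index $k$ subtracts $m^2\ell_{k-n-2}$ in (22), and it may produce the terms $g_k,\dots,g_{k+J-1}$. We claim that

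$$\sum_{j\ge1}q^{1-j}\ell_{k-1-(M-j)_+}\le m^2\ell_{k-n-2}.\tag{24}$$

Put $s=M-n-2$. By (23) and $q>m$, the left side divided by $\ell_{k-n-2}$ is at most

$$m^{-s}\big(s-2+4(3/2)^{n+1}\big).$$

For $n\ge3$ we have $s\ge n+1$, and this is less than 2. For $n=2$ it equals $12.5/m$, which is less than $m^2$ when $m\ge3$. For $n=m=2$ we use $q>\tau>2.35$, and (23) gives the bound

$$\tfrac12+q^{-1}+3q^{-2}+9q^{-3}+\frac{27q^{-4}}{1-q^{-1}}<3.71<4.$$

This proves (24).

Multiply (22) by $q^{-k}$ and sum over $k_0<k\le k_1$. By (24), the contributions of each slow index beyond $k_0$ have a nonpositive sum. Thus

$$\Big(1-\sum_{i\le J}c_iq^{-i}-q^{-J}\Big)\sum_{k_0<k\le k_1}q^{-k}\ell_k\le C,$$

with $C$ independent of $k_1$. By (18), $L_k\le\ell_k=O(q^k)$. Lemma 1 completes the proof, since $q>\lambda$ was arbitrary. □

Without rounding, a method can place its points in special position. We then work with simple zeros and take $m$-th powers.

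**THEOREM 5.** *No method has order greater than $\mu$, even on analytic problems.*

*Proof.* Let $q>\mu$. Since $d(i+1)$ counts the $d\ge0$ with $N_d\le i$,

$$\sum_{i\ge1}\big(m\,d(i+1)-1\big)q^{-i}=\frac{m\sum_dq^{-N_d}-q^{-1}}{1-q^{-1}}<1.$$

Choose $J$ so large that the left side plus $(J+1)q^{-J}$ is still less than 1.

We use construction (U). Let $W_k\subset\mathcal H$ consist of the functions that vanish at $z_1,\dots,z_k$, and let $\omega_k$ be the norm of evaluation at $0$ on $W_k$. If $g\in W_k$, then $g^m\in K_k$. Hence $\delta_k\ge c\,\omega_k^m$, and the analogous inequality holds at every other point.

Let $W_k^d$ be the subspace of $W_k$ vanishing to order $d$ at $0$. Let $T_dg$ be the part of $g$ of degree $d$, with the Euclidean coefficient norm. List the singular values of $T_d|W_k^d$ in decreasing order, successively for $d=0,1,\dots$, as $\gamma_1,\gamma_2,\dots$ Put

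$$V_i(k)=\gamma_1\cdots\gamma_i,$$

so that $V_1(k)=\omega_k$. Multiplying an element attaining $\omega_k$ by forms shows that

$$c\,\omega_k\le\gamma_i\le1,\qquad i\le J+1.\tag{25}$$

We show that $z_k$ can be chosen so that

$$V_i(k)\ge e^{-O(k)}\,\omega_{k-1}^{\,m\,d(i+1)-1}\,V_{i+1}(k-1),\qquad1\le i\le J.\tag{26}$$

This is trivial if $z_k$ repeats a node. Otherwise let $\varphi$ be the unit vector of $W_{k-1}$ that represents a positive multiple of evaluation at $z_k$. Put $d=d(i+1)$. In what follows, the $\gamma_l$ belong to $W_{k-1}$.

Let $f_l$ be the corresponding orthonormal singular vectors, so that $T_{d(l)}f_l=\gamma_lP_l$ with $|P_l|=1$. The functional $g\mapsto\langle T_{d(l)}g,P_l\rangle$ is represented by $\gamma_lf_l$ plus a combination of the $f_{l'}$ with $d(l')<d(l)$.

Take these functionals for $l\le i+1$, omitting one index $j$ with $d(j)=d$. Consider their volume on $W_k$, that is, the square root of their Gram determinant. Orthogonalizing degree by degree shows that it is at most $V_i(k)$. It also equals the volume of the same functionals together with $\varphi$ on $W_{k-1}$. Therefore

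$$V_i(k)\ge\frac{V_{i+1}(k-1)}{\gamma_j}\operatorname{dist}\big(\varphi,\operatorname{span}\{f_l:l\le i+1,\ l\ne j\}\big).$$

This bounds $|\langle\varphi,f_j\rangle|$. For $j=i+1$ it also bounds the component of $\varphi$ orthogonal to $f_1,\dots,f_i$.

Any $g\in W_{k-1}^d$ is orthogonal to the $f_l$ with $d(l)<d$, and $|\langle g,f_j\rangle|\le|T_dg|/\gamma_j$ when $d(j)=d$. Expanding $\langle\varphi,g\rangle$, we obtain

$$V_i(k)\ge V_{i+1}(k-1)\,\frac{|\langle\varphi,g\rangle|}{i|T_dg|+\gamma_{i+1}\|g\|},\qquad0\ne g\in W_{k-1}^d.\tag{27}$$

Write $\omega=\omega_{k-1}$ and let $k$ be large. There are two cases.

*Case 1: $|w_k|\ge\theta_k\omega$.* Take $z_k=w_k$ and $g(z)=\varphi(z)\,(z\cdot z_k/|z_k|)^d$. Then $\|g\|\le C$ and $\langle\varphi,g\rangle=|z_k|^d$. Since $d\le md-1$, (27) gives (26).

*Case 2: $|w_k|<\theta_k\omega$.* On $W_{k-1}$, evaluation at $w_k$ or at $z_k$ has norm between $\omega/2$ and $2\omega$. Hence $c\,\theta_k^2\omega^m\le R_k\le\theta_k\omega$.

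For each relevant $d$, let $g$ be the first singular vector of degree $d$, and put $\gamma=|T_dg|\ge\gamma_{i+1}$. By (25), the part of degree $d$ in the Taylor expansion of $g$ at $w_k$ has norm at least $\gamma-C|w_k|\ge\gamma/2$. Apply (∗) to the Taylor polynomials of degree $d$ at $w_k$. We find one $z_k$ such that, for all these $d$,

$$|g(z_k)|\ge c\gamma R_k^d-CR_k^{d+1}\ge\tfrac c2\gamma R_k^d.$$

Thus $|\langle\varphi,g\rangle|\ge e^{-O(k)}\gamma\,\omega^{md-1}$, and (27) again gives (26).

Iterate (26) for $i=1,\dots,J$ and use (25). For $\chi_k=-\log\omega_k$ we get

$$\chi_k\le\sum_{i\le J}\big(m\,d(i+1)-1\big)\chi_{k-i}+(J+1)\chi_{k-J}+O(k).$$

By the choice of $J$, induction gives $\chi_k=O(q^k)$. So $L_k=O(q^k)$, and Lemma 1 applies. □

Finally, (5) gives

$$\mu-\tau=m(\mu^{-n}-\tau^{-n})+m\sum_{d\ge2}\mu^{1-N_d}<2m^{2-N_2}.$$

With Theorems 1, 3, 4 and 5, this proves (6).

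**COROLLARY 1.** *In an infinite-dimensional real Banach space $X$, no method using the data (2) has order greater than $m$ on all smooth operators from open subsets of $X$ to $X$ with a simple zero.*

*Proof.* For any $n$, write $X=\mathbb R^n\oplus Z$ with $Z$ closed. Applying the method to the operators $(x,y)\mapsto(F(x),y)$ yields a method of the same order in $\mathbb R^n$. This order is at most $\mu$, which tends to $m$ as $n\to\infty$. □

**REMARK 2.** In the plane, Theorem 1(c) gives the following equations for $\lambda$, for Newton's and Halley's data respectively:

$$2t^{-1}+2t^{-3}+2t^{-6}+t^{-10}+t^{-13}+t^{-16}+2t^{-20}+\dots=1,$$

$$3t^{-1}+3t^{-3}+2t^{-6}+3t^{-9}+3t^{-15}+\dots=1.$$

The scalar values from [2] are 3 and 4. For small systems we obtain:

| $n$ | $m$ | maximal stable order $\lambda$ | upper bound for all methods |
|---|---|---|---|
| 2 | 2 | $2.3797\ldots$ | $2.3801$ |
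| 2 | 3 | $3.2836\ldots$ | $3.2858$ |
| 3 | 2 | $>2.1903$ | $2.1917$ |
| 3 | 3 | $>3.1006$ | $3.1008$ |

**REMARK 3.** Theorem 3 does not conflict with [13], because (15) controls the position of its nodes. The upper bounds concern the data (2), taken at a common point. They do not cover operator-valued divided differences [1], [10], or iterations such as Werner's [12] that evaluate $F$ and $F'$ at different points. Only evaluations are counted, and we make no claim about the arithmetic cost of (15).
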